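\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\LARGE\bf Sharp error bounds and local coarse graining for oscillator systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf ABSTRACT:} We study how well a linear system of oscillators can be replaced by a model with $2q$ states, in the induced $\mathcal L_2$ norm over a time $T$. For a fixed system and $T\to\infty$, the least error of an undamped model is $(2/\pi+o(1))\rho_{q+1}T$, where $\rho_{q+1}$ is the strength of the first discarded resonance. For arbitrary linear time invariant models the best constant in the lower bound is $0.5495\ldots$. This corrects bounds of Reynolds and makes them sharp. When every position and velocity is driven and measured, we also find the exact long time error of undamped models built on prescribed coarse variables. In that setting we treat networks of unit masses and arbitrary springs, with frequencies at most one. On every chain, $q$ weighted averages over intervals attain the undamped optimum as $T\to\infty$. On every planar network, $O(q)$ weighted averages over connected blocks, at most three meeting at any site, come within an absolute constant of the best $2q$ state model, once $T$ exceeds a few periods of the first discarded mode. On lattices with two layers this fails.
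\end{quote}

\section{Introduction}

A coarse description of a mechanical system is usually made by averaging over nearby particles. For a homogeneous medium this is natural. For a heterogeneous one it is not clear that any local average is a good variable. To decide the matter, one has to know the least error that any description of a given size can achieve, and compare local descriptions with it.

Brun and Hartle \cite{BH} compared a family of coarse grainings of the homogeneous harmonic chain and found the local ones more predictable. Reynolds \cite{Rey} posed the question for general oscillator systems as a problem of model reduction, building on the finite horizon methods of \cite{Szn,Bar}. He assigned to a mode of frequency $\omega$ a strength proportional to $\omega+\omega^{-1}$. He then placed the optimal long time relative error between $e^{-1}$ and $e$ times a ratio of two strengths. For the homogeneous chain with frequencies at most one he concluded that local coarse graining is appropriate. For layered and random chains he concluded that it is not, since their modes are not Fourier modes.

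Later work on finite horizons gives error bounds for particular methods, such as time-limited balanced truncation \cite{Red}. The standard lower bound is the Hankel bound \cite{Glo}, which also holds for time-varying models \cite{SR}. For oscillators it gives the constant $1/2$, which we will see is not the long time optimum for time invariant models. Local approximation in media of high contrast has been studied for static problems \cite{OZ,PS,GCEL}. In those works the hypotheses, or the size or number of the basis functions, depend on the geometry of the medium.

This paper does two things. First, it replaces Reynolds' interval $[e^{-1},e]$ by $[0.863\ldots,1]$, shows that neither endpoint can be moved, and shows that the value for undamped models is exactly $1$. Second, it gives a necessary and sufficient condition for prescribed coarse variables to attain the undamped optimum, and applies it to spring networks with frequencies at most one. If the blocks may be adapted to the springs, heterogeneity costs nothing on a chain in the long time limit. In the plane it costs constant factors in the error and in the number of averages. With a second layer the cost is unbounded.

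Section \ref{sec:back} fixes the setting. Section \ref{sec:main} contains the results, first for general oscillator systems and then for networks. The long time lower bounds are proved in Appendix \ref{app:long}, the finite horizon bounds in Appendix \ref{app:finite}, and the planar theorem in Appendix \ref{app:planar}.

\section{Control theory background}
\label{sec:back}

\subsection{Oscillator Systems and Reduced Models}

The real system $\dot z=\mathbf Az+\mathbf Bu$, $y=\mathbf Cz$, $z(0)=0$, defines an input-output operator $G$, the causal convolution with $\mathbf Ce^{\mathbf At}\mathbf B$. We write $\|G\|_T$ for its norm on $\mathcal L_2[0,T]$. Allowing complex inputs does not change this norm.

We call $G$ an \emph{oscillator system} if $\mathbf A$ is diagonalizable with nonzero imaginary eigenvalues. This includes every positive definite quadratic Hamiltonian. Then
\begin{equation}
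\label{eq:res}
\mathbf Ce^{\mathbf At}\mathbf B=\sum_\nu \R_\nu e^{i\nu t},\qquad \R_{-\nu}=\overline{\R_\nu},
\end{equation}
with distinct real $\nu\ne0$. The \emph{strengths} $\rho_1\ge\rho_2\ge\cdots$ are the singular values of all the $\R_\nu$ with $\nu>0$, listed together and followed by zeros.

The system studied in \cite{Rey}, which we call the \emph{standard system}, is
\begin{equation}
\label{eq:std}
\mathbf A=\begin{bmatrix}0&\I\\-\Om^2&0\end{bmatrix},\qquad \mathbf B=\mathbf C=\I,
\end{equation}
with $\Om$ positive definite of size $N$. Let $\omega_1\le\dots\le\omega_N$ be the eigenvalues of $\Om$, let $\phi_j$ be orthonormal eigenvectors, and let $\Pi_\omega$ be the eigenprojections. Then
\[
\R_\omega=\mathbf r_\omega\otimes\Pi_\omega,\qquad
\mathbf r_\omega=\frac12\begin{bmatrix}1&-i/\omega\\ i\omega&1\end{bmatrix}.
\]
The matrix $\mathbf r_\omega$ has rank one and norm $\rho(\omega)=(\omega+\omega^{-1})/2$. So the strengths are the numbers $\rho(\omega_j)$ in decreasing order, and $\rho_j=\rho(\omega_j)$ when $\Om\preceq\I$.

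A \emph{model} $\tilde G$ is the input-output operator of any real linear time invariant system without feedthrough. Its \emph{poles} are the eigenvalues of its state matrix. It is \emph{undamped} if all its poles lie on the imaginary axis. Put
\[
E_{2q}(T)=\inf\{\|G-\tilde G\|_T:\ \tilde G\text{ has at most }2q\text{ states}\},
\]
and let $E^{\rm u}_{2q}(T)$ be the same infimum over undamped models. The models may depend on $T$. Those in $E_{2q}$ may be unstable, and no bound is placed on their coefficients.

\subsection{The Volterra Operator}

Let $Vu(t)=\int_0^tu$ on $\mathcal L_2[0,1]$. This operator is compact, and
\begin{equation}
\label{eq:kappa}
\|V\|=\frac2\pi=0.6366\ldots,\qquad
\kappa:=\min_{c\in\mathbb C}\|V-c\|=0.5495\ldots.
\end{equation}
The first value is classical. The second is due to Ransford and Walsh \cite[Theorem 2.2]{RW}, who show that the minimum is attained at $c_*=0.2429\ldots$.

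For a convolution $H$ on $[0,T]$ with kernel $h$, let $H^\nu$ be the convolution on $[0,1]$ with kernel $e^{-i\nu Tt}h(Tt)$. It is unitarily equivalent to $H/T$.

\begin{lemma}
\label{lem:split}
Let $G$ have the kernel \eqref{eq:res}, and let $\D$ be a constant matrix. As $T\to\infty$, $G^\nu\to\R_\nu V$ in the weak operator topology, and
\[
T^{-1}\|G-T\D\|_T\longrightarrow\max_\nu\|\R_\nu V-\D\|.
\]
\end{lemma}

\begin{proof}
Let $M_\nu$ be multiplication by $e^{i\nu Tt}$. After rescaling time, $T^{-1}G-\D$ becomes $\sum_\nu M_\nu\R_\nu VM_\nu^\dagger-\D$. For $\nu\ne\nu'$, $M_\nu^\dagger M_{\nu'}\to0$ weakly. Since $V$ is compact, this gives the weak limit, and with it the lower bound on the norm.

For the upper bound, approximate $V$ in norm by $QVQ$, where $Q$ is an orthogonal projection of finite rank on scalar $\mathcal L_2[0,1]$. The spaces $M_\nu\operatorname{ran}Q$ become mutually orthogonal as $T\to\infty$. Up to $o(1)$, the approximating operator is therefore unitarily equivalent to the direct sum of $-\D$ and the compressions $Q(\R_\nu V-\D)Q$. Finally $\|\D\|\le\|\R_\nu V-\D\|$, because $V$ is compact.
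\end{proof}

\section{Optimal Reduction of Oscillator Systems}
\label{sec:main}

\subsection{General Oscillator Systems}

\emph{Modal truncation} keeps the $q$ largest singular components of the $\R_\nu$ with $\nu>0$, together with their conjugates. It gives an undamped model $G_{2q}$ with at most $2q$ states. By Lemma \ref{lem:split},
\begin{equation}
\label{eq:modal}
\|G\|_T/T\to\tfrac2\pi\rho_1,\qquad \|G-G_{2q}\|_T/T\to\tfrac2\pi\rho_{q+1}.
\end{equation}
The first theorem says how much can be gained over this.

\begin{theorem}[Sharp Error Bounds]
\label{thm:main}
Fix an oscillator system, with arbitrary $\mathbf B$ and $\mathbf C$, and an integer $q\ge0$.
\begin{enumerate}
\item[(a)] $\displaystyle\lim_{T\to\infty}E^{\rm u}_{2q}(T)/T=\tfrac2\pi\rho_{q+1}$.
\item[(b)] $\displaystyle\kappa\rho_{q+1}\le\liminf_{T\to\infty}E_{2q}(T)/T\le\limsup_{T\to\infty}E_{2q}(T)/T\le\tfrac2\pi\rho_{q+1}$.
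\item[(c)] If $q\ge1$ and $\kappa\rho_q\ge\frac2\pi\rho_{q+1}$, then $E_{2q}(T)/T\to\frac2\pi\rho_{q+1}$.
\end{enumerate}
The constant $\kappa$ is best possible: for each $\epsilon>0$ there are $q$ and a standard system with $N=q+1$ and $\Om\preceq\I$ for which $\limsup E_{2q}(T)/T\le(\kappa+\epsilon)\rho_{q+1}$.
\end{theorem}

The proof is in Appendix \ref{app:long}. The gain from $2/\pi$ to $\kappa$ comes from strongly damped states, which act like a feedthrough and can weaken many resonances at once.

For $\rho_{q+1}>0$, every limit point of the relative error $E_{2q}(T)/\|G\|_T$ thus lies in
\[
\Big[\frac{\pi\kappa}{2},\,1\Big]\cdot\frac{\rho_{q+1}}{\rho_1},\qquad \frac{\pi\kappa}2=0.863\ldots,
\]
and neither endpoint can be improved. The interval in \cite{Rey} is $[e^{-1},e]\cdot\rho_{q+1}/\rho_1$.

The absolute lower bound $E_{2q}(T)\ge\rho_{q+1}T$ stated in \cite{Rey} is too large, by \eqref{eq:modal}. It comes from the Lower Bound theorem of that paper, whose Hankel operator uses a past and a future of length $T$ each. For $\dot z=u$, $y=z$ and the zero model, that theorem asserts $\|G\|_T\ge(1-e^{-2aT})/(2a)$ for all $a>0$, whereas $\|G\|_T=2T/\pi$. We do not use it.

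In Theorem \ref{thm:main} the system is fixed while $T$ grows. For large systems one also wants bounds that do not depend on $N$ or on the spacing of the frequencies.

\begin{theorem}[Finite Horizons]
\label{thm:finite}
For a standard system with $\Om\preceq\I$, all $0\le q<N$ and all $T>0$,
\[
\frac12-\frac8{\omega_{q+1}T}\le\frac{E_{2q}(T)}{\rho_{q+1}T}\le\frac{\|G-G_{2q}\|_T}{\rho_{q+1}T}\le\frac2\pi+\frac3{\omega_{q+1}T}.
\]
\end{theorem}

This is proved in Appendix \ref{app:finite}. For the homogeneous chain with a fixed spring constant, it is effective as soon as $T\gg N/(q+1)$. The analysis in \cite{Rey} needs $T$ of order at least $N^2$.

\subsection{Prescribed Coarse Variables}

For the rest of this section the system is standard. A choice of coarse variables is an orthogonal projection $P$ on $\mathbb R^N$, applied to both positions and velocities. A model with $\tilde G=P\tilde GP$ sees only the coarse inputs and returns only coarse outputs. Let $E^P_{2q}(T)$ be the least error of such a model that is undamped and has at most $2q$ states. Define
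\[
\eta(P)=\max_\omega\rho(\omega)\|(\I-P)\Pi_\omega\|,\qquad
\Lambda(P)=\|(\I-P)\Om^{-1}\|.
\]

\begin{theorem}[Criterion]
\label{thm:crit}
For every standard system, every $P$ and $0\le q<N$,
\[
\lim_{T\to\infty}E^P_{2q}(T)/T=\tfrac2\pi\max\{\rho_{q+1},\eta(P)\}.
\]
Hence $E^P_{2q}(T)/E^{\rm u}_{2q}(T)\to1$ if and only if $\eta(P)\le\rho_{q+1}$.
\end{theorem}

\begin{proof}
We have $(G-\tilde G)(\I-P)=G(\I-P)$. By Lemma \ref{lem:split} this has norm $(\frac2\pi\eta(P)+o(1))T$. Together with Theorem \ref{thm:main}(a), this gives the lower bound.

For the upper bound, keep the frequencies with $\rho(\omega)>\max\{\rho_{q+1},\eta(P)\}$. Their total multiplicity is at most $q$, and each has $\|(\I-P)\Pi_\omega\|<1$. So the orthogonal projection $Q_\omega$ onto $P\operatorname{ran}\Pi_\omega$ has the same rank as $\Pi_\omega$, and
\[
\|\Pi_\omega-Q_\omega\|=\|(\I-Q_\omega)\Pi_\omega\|=\|(\I-P)\Pi_\omega\|.
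\]
Take the model with residues $\mathbf r_\omega\otimes Q_\omega$ at the kept frequencies and the conjugate residues at their negatives. Lemma \ref{lem:split} gives the stated error.
\end{proof}

The quantity $\Lambda(P)$ is static, and it controls finite horizons as well.

\begin{lemma}
\label{lem:static}
Let $\Om\preceq\I$ and $\Lambda(P)\le c/\omega_{q+1}$. Then
\[
E^P_{2q}(T)\le\tfrac{16}\pi(1+2c)\,E_{2q}(T)\qquad\text{for }T\ge32/\omega_{q+1}.
\]
If $c=1$, then also $\eta(P)\le\rho_{q+1}$.
\end{lemma}

\begin{proof}
The kernel of one mode, multiplied by $\omega$, is the product of $\operatorname{diag}(1,\omega)$, a rotation through $\omega t$, and $\operatorname{diag}(\omega,1)$. Hence $\|\Om G\|_T\le2T/\pi$. Since $\Om$ commutes with $G$,
\begin{align*}
\|G-PG_{2q}P\|_T&\le\|(\I-P)G\|_T+\|G(\I-P)\|_T+\|G-G_{2q}\|_T\\
&\le\frac{2T(2c+1)}{\pi\omega_{q+1}}.
\end{align*}
For $T\ge32/\omega_{q+1}$, Theorem \ref{thm:finite} gives $E_{2q}(T)\ge\rho_{q+1}T/4\ge T/(8\omega_{q+1})$. This proves the first claim.

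Now let $c=1$. If $\omega\le\omega_{q+1}$, then
\[
\rho(\omega)\|(\I-P)\Pi_\omega\|\le\rho(\omega)\,\omega\Lambda(P)\le\frac{1+\omega^2}{2\omega_{q+1}}\le\rho_{q+1}.
\]
The other frequencies already have $\rho(\omega)\le\rho_{q+1}$.
\end{proof}

\subsection{Spring Networks}

A \emph{spring network} is a connected graph whose vertices are $N$ sites of unit mass and a fixed wall $o$. Each edge $e$ is a spring of stiffness $k_e>0$. For a displacement $f$ with $f(o)=0$, let $\nabla_ef$ be its difference along $e$. Then
\[
\En(f):=|\Om f|^2=\sum_ek_e(\nabla_ef)^2.
\]
The network is \emph{planar} if this graph, with the wall included, is planar. An example is a rectangular piece of the square lattice fixed along its boundary. We assume $\Om\preceq\I$, which is the regime of \cite{Rey} in which the slow modes are the strong ones. The ratios of the $k_e$ are unrestricted.

\begin{definition}
A \emph{local coarse graining} is a family of weights $w_b\ge0$ on the sites, with $\sum_bw_b\le1$, such that the support of each $w_b$ induces a connected graph. The supports are the \emph{blocks}. The \emph{overlap} is the largest number of blocks that contain one site. The associated $P$ projects onto the span of the $w_b$, so the coarse variables are weighted averages over the blocks.
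\end{definition}

\noindent$\bullet$ {\bf Heterogeneous chains}

\begin{theorem}
\label{thm:chain}
Consider a chain with fixed ends, arbitrary springs and $\Om\preceq\I$, and let $1\le q<N$. There is a local coarse graining with $q$ blocks, which are intervals sharing at most their endpoints, such that $\Lambda(P)\le1/\omega_{q+1}$. Consequently $E^P_{2q}(T)/E^{\rm u}_{2q}(T)\to1$, and $E^P_{2q}(T)\le16E_{2q}(T)$ for $T\ge32/\omega_{q+1}$.
\end{theorem}

The blocks are a discrete form of the optimal spline spaces of Melkman and Micchelli \cite{MM}. We use Sturm's theorem \cite{GK}: the $j$th mode of a chain with positive masses and springs, and with free or fixed ends, changes sign exactly $j-1$ times.

\begin{proof}
Let $\phi=\phi_{q+1}$, with $\phi(0)=\phi(N+1)=0$, and let $\lambda=\omega_{q+1}^2$. The tensions $\tau_i=k_i(\phi(i+1)-\phi(i))$, $0\le i\le N$, satisfy
\[
\tau_{i-1}-\tau_i=\lambda\phi(i).
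\]
Since $\phi\ne0$, the tensions $\tau_0$ and $\tau_N$ are nonzero, and no two consecutive tensions vanish.

A \emph{piece} is a maximal run of springs whose tensions have the same strict sign, together with their endpoints. If site $i$ lies in two pieces, divide its mass between the left and the right one in the ratio $|\tau_{i-1}|:|\tau_i|$. Any other site gives its whole mass to its piece. Let $w_b(i)$ be the mass of site $i$ in piece $b$.

With these masses, $\phi$ restricts on each piece to a strictly monotone mode of eigenvalue $\lambda$. The ends of the piece are free except at the wall, and $\phi$ is nonzero at each free end. On the two outer pieces $\phi$ has one sign, so $\lambda$ is the lowest eigenvalue. On an inner piece $\phi$ has weighted mean zero and so changes sign exactly once. There $\lambda$ is the lowest nonzero eigenvalue. As $\phi$ changes sign $q$ times in all, there are $q$ inner pieces. These are the blocks.

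Given $f$, let $c_b$ be its weighted mean on an inner piece, and let $c_b=0$ on an outer one. By convexity and the eigenvalue bounds on the pieces,
\[
\Big|f-\sum_bc_bw_b\Big|^2\le\sum_b\sum_iw_b(i)(f(i)-c_b)^2\le\En(f)/\lambda.
\]
Thus $\Lambda(P)\le1/\omega_{q+1}$. Now apply Lemma \ref{lem:static} and Theorem \ref{thm:crit}.
\end{proof}

In particular, layered and random chains have optimal local coarse grainings in this sense, although their modes are not Fourier modes.

\medskip
\noindent$\bullet$ {\bf Planar networks}

\begin{theorem}
\label{thm:planar}
There is an absolute constant $C_0$ with the following property. For every planar spring network and every $1\le q<N$, there is a local coarse graining with at most $328q$ blocks and overlap at most three such that
\[
\Lambda(P)\le C_0/\omega_{q+1}.
\]
If $\Om\preceq\I$, then $E^P_{2q}(T)\le\frac{16}\pi(1+2C_0)E_{2q}(T)$ for all $T\ge32/\omega_{q+1}$.
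\end{theorem}

The blocks are constructed in Appendix \ref{app:planar}, and the last assertion then follows from Lemma \ref{lem:static}. Nothing is assumed about the degrees of the graph or the contrast of the springs. The model still has at most $2q$ states, although it reads and returns more than $q$ averages.

\medskip
\noindent$\bullet$ {\bf Lattices with two layers}

\begin{theorem}
\label{thm:slab}
For every integer $L\ge1$ there are $q$ and a network of nearest neighbor springs on some slab $\{1,\dots,n\}^2\times\{1,2\}$, with $\Om\preceq\I$, for which the following holds. If $\operatorname{ran}P$ is spanned by at most $Lq^L$ vectors, of which at most $L$ are nonzero at any site, then
\[
\lim_{T\to\infty}E^P_{2q}(T)/E^{\rm u}_{2q}(T)>L.
\]
\end{theorem}

\begin{proof}
Let $m=3L^2$. For $d\ge m$ put $n=2^d$, $q=\sum_{j<m}\binom dj$ and $M=Lq^L$. Since $q\le(d+1)^m$, we can fix $d$ with $4L\log(2M)\le d/4$.

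Identify $\{1,\dots,n\}$ with the cube $\{\pm1\}^d$. Let cluster $x$ consist of the row $(x,\cdot,1)$ and the column $(\cdot,x,2)$. It is connected through the vertical bond at $(x,x)$. Give the bonds inside clusters stiffness $1$. Give the vertical bond at $(x,y)$ stiffness $\delta/2$ if $x$ and $y$ are neighbors in the cube, and give all other bonds stiffness $\delta^2$. Attach each site $(x,1,1)$ to the wall with stiffness $\delta$. Divide all stiffnesses by $10$, so that $\Om\preceq\I$ for $\delta\le1$.

As $\delta\to0$, first order perturbation theory shows that the lowest $n$ eigenvalues of $\Om^2$ are asymptotic to $(2j+1)\delta/(20n)$, with multiplicities $\binom dj$. Let $\chi(v)\in\{\pm1\}^d$ be the cluster of site $v$. The span of $\phi_2,\dots,\phi_{d+1}$ tends to the span of the orthonormal functions $\chi_i/\sqrt N$.

At each site, $(P\chi)(v)\in\mathbb R^d$ is a combination of at most $L$ out of at most $M$ fixed vectors. It therefore lies in one of at most $M^L$ subspaces of dimension at most $L$. Let $Q$ project onto one of them. With $v$ a uniform site and $\xi$ a standard Gaussian vector,
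\[
\mathbb E\,e^{|Q\chi(v)|^2/4}=\mathbb E\,e^{\langle Q\xi,\chi(v)\rangle/\sqrt2}\le\mathbb E\,e^{|Q\xi|^2/4}\le2^{L/2}.
\]
Jensen's inequality gives $\mathbb E\max_Q|Q\chi(v)|^2\le4L\log(2M)\le d/4$. Hence
\[
\sum_i|(\I-P)\chi_i|^2/N\ge3d/4.
\]
So for all small $\delta$, independently of $P$, some $j\in\{2,\dots,d+1\}$ has $|(\I-P)\phi_j|^2\ge1/2$. It follows that $\eta(P)/\rho_{q+1}\ge(1-o(1))\sqrt{(2m+1)/6}$, which exceeds $L$ for small $\delta$. Theorem \ref{thm:crit} completes the proof.
\end{proof}

\section{Conclusions and Future Directions}

Over long times, modal truncation is the best undamped reduction of an oscillator system, and no time invariant model of the same order improves its error by as much as $14\%$. The optimum does not require modal variables, however. For a standard system, any variables with $\eta(P)\le\rho_{q+1}$ attain it. This freedom is what lets local averages succeed on heterogeneous chains.

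Several questions remain. We have not determined whether $E_{2q}(T)/T$ converges when the gap condition of Theorem \ref{thm:main}(c) fails. We do not know whether the planar blocks can be taken both disjoint and connected, and we have not tried to make the planar constants small. Finally, locality here refers to the coarse variables. The reduced equations may couple distant blocks, and it would be useful to know when that can be avoided.

\appendix

\section{Long time limits of reduced models}
\label{app:long}

\subsection{A compactness lemma}

The poles of a nearly optimal model may coalesce or escape, and its residues may diverge. The following lemma covers all of these possibilities.

\begin{lemma}
\label{lem:limit}
Let $H_j$ be convolutions on $[0,1]$ with kernels $h_j(t)=\mathbf C_je^{\mathbf A_jt}\mathbf B_j$, where the matrices are complex and of fixed sizes, and let $\sup_j\|H_j\|<\infty$. Suppose that $k$ eigenvalues of $\mathbf A_j$ converge and the others tend to infinity. Let $g_j$ be the spectral part of $h_j$ belonging to the convergent eigenvalues. Then, along a subsequence, $g_j$ converges uniformly to a function $g$, and $H_j$ converges weakly to $u\mapsto\D u+g*u$ for a constant matrix $\D$. If the $h_j$ are uniformly bounded on $[0,1]$, then $\D=0$.
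\end{lemma}

\begin{proof}
Pass to a weak limit $H$. The step responses $\Theta_j(t)=\int_0^th_j$ then converge weakly in $\mathcal L_2$ to some $\Theta$, and $Hu=\Theta*u'$ for smooth $u$ with $u(0)=0$.

Let $\pi_j(s)=\prod(1-s/p)$, where $p$ runs over the divergent eigenvalues with multiplicity. Then $\pi_j\to1$ coefficientwise, so
\[
\pi_j(\partial_t)g_j=\pi_j(\partial_t)h_j\longrightarrow\Theta'
\]
as distributions on $(0,1)$. If $k=0$, this says that $\Theta'=0=g$.

Otherwise let $\mathbf M_j$ be the $k\times k$ companion matrix of the convergent eigenvalues. Each entry of $g_j$ has the form $e_1^\dagger e^{\mathbf M_jt}z_j$, and $\pi_j(\partial_t)$ replaces $z_j$ by $\pi_j(\mathbf M_j)z_j$. The $k$ components of $e_1^\dagger e^{\mathbf M_jt}$ converge uniformly to linearly independent functions. Testing against $k$ suitable smooth functions shows that $\pi_j(\mathbf M_j)z_j$ converges. Since $\pi_j(\mathbf M_j)\to\I$, the vectors $z_j$ have the same limit. Thus $g_j\to g$ uniformly, and $\Theta'=g$ on $(0,1)$.

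In either case $\Theta(t)=\D+\int_0^tg$, which identifies $H$. If the $h_j$ are uniformly bounded, then $\Theta(t)=O(t)$ and $\D=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The upper bounds follow from \eqref{eq:modal}, so we may assume $\rho_{q+1}>0$.

\medskip
\noindent$\bullet$ {\bf The lower bounds}

Take $T_j\to\infty$ and models $\tilde G_j$ with at most $2q$ states such that
\[
\|G-\tilde G_j\|_{T_j}/T_j\to\gamma<\infty.
\]
We pass to subsequences freely. Make the number of states constant and label the poles. Arrange that for all poles $p,p'$ and all frequencies $\nu$ of $G$, each of $T_j(p-i\nu)$ and $T_j(p-p')$ either converges or tends to infinity.

Say that $p$ is \emph{tuned} to $\nu$ if $T_j(p-i\nu)$ converges, and let $k_\nu$ count such poles. No pole is tuned to two frequencies, so $\sum_\nu k_\nu\le2q$.

\emph{Claim.} If $\R_\nu$ has more than $k_\nu$ singular values that are at least $\rho>0$, then $\gamma\ge\kappa\rho$. If in addition $T_j\operatorname{Re}p$ is bounded for every pole, then $\gamma\ge2\rho/\pi$.

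The operators $\tilde G_j^\nu$ are uniformly bounded and have the poles $T_j(p-i\nu)$. Lemmas \ref{lem:split} and \ref{lem:limit} give
\[
\|\R_\nu V-\D-g*{}\|\le\gamma.
\]
The kernel $g_j$ has a realization with $k_\nu$ states. Its input matrix therefore annihilates a unit vector $b_j$ in the span of the first $k_\nu+1$ right singular vectors of $\R_\nu$. A limit $b$ of these vectors satisfies $g(t)b\equiv0$ and $|\R_\nu b|\ge\rho$. Restrict the inputs to the direction $b$ and the outputs to the direction $y=\R_\nu b/|\R_\nu b|$. This gives
\[
\gamma\ge\big\||\R_\nu b|\,V-y^\dagger\D b\big\|\ge\kappa\rho.
\]

For the second assertion it suffices to show that $\D=0$. Group the poles into classes according to whether $T_j(p-p')$ converges. Choose $p$ in one class and apply Lemma \ref{lem:limit} to $\tilde G_j^{\operatorname{Im}p}$. Along a subsequence, the convergent poles are exactly those of this class. The part of the kernel belonging to the class is thus uniformly bounded. A change of modulation does not alter this bound. Summing over the classes shows that the kernels of $\tilde G_j^\nu$ are uniformly bounded, so $\D=0$. The claim is proved.

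Counting both signs of $\nu$, at least $2q+2$ singular values are at least $\rho_{q+1}$. So the claim applies to some $\nu$ with $\rho=\rho_{q+1}$. This proves (b). It also proves (a), where $\operatorname{Re}p=0$.

For (c), suppose that $\gamma<\frac2\pi\rho_{q+1}\le\kappa\rho_q$. By the claim, each $k_\nu$ is at least the number of singular values of $\R_\nu$ that are at least $\rho_q$. These numbers sum to at least $2q$, so every pole is tuned. Then every $T_j\operatorname{Re}p$ is bounded, and the claim gives $\gamma\ge\frac2\pi\rho_{q+1}$, a contradiction.

\medskip
\noindent$\bullet$ {\bf Sharpness of $\kappa$}

Let $N=q+1\ge2$. Take $\Om$ diagonal, with distinct entries less than $1$ and close to $1$. We can make each $\R_{\pm\omega_j}$ lie within $N^{-1/2}$ of $xx^\dagger$, where $x=(\phi_j,\pm i\phi_j)/\sqrt2$.

Let $\Pi$ subtract the mean from the positions and from the velocities. It is an orthogonal projection of rank $2q$, and $|(\I-\Pi)x|=N^{-1/2}$. For $y=\Pi x/|\Pi x|$ we have
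\[
\|xx^\dagger-yy^\dagger\|=N^{-1/2},\qquad \|yy^\dagger V-c_*\Pi\|\le\max\{\kappa,c_*\}=\kappa.
\]
By Lemma \ref{lem:split},
\begin{equation}
\label{eq:feed}
\lim_{T\to\infty}T^{-1}\|G-Tc_*\Pi\|_T\le\kappa+2N^{-1/2}.
\end{equation}

It remains to replace the feedthrough by $2q$ states. Fix $T$ and let $J_a$ be convolution with $ae^{-at}$. Then $Tc_*\Pi J_a$ is a model with $2q$ states. We have $\|J_a\|_T\le1$, and both $J_a$ and $J_a^\dagger$ tend strongly to the identity as $a\to\infty$. So for any orthogonal projection $Q$ of finite rank on scalar $\mathcal L_2[0,T]$,
\[
\|J_a-Q-Q^\perp J_aQ^\perp\|\to0.
\]
The compact operator $G$ is arbitrarily close to some $QGQ$. Hence $G-Tc_*\Pi J_a$ can be made arbitrarily close to the direct sum of $Q(G-Tc_*\Pi)Q$ and $-Tc_*\Pi Q^\perp J_aQ^\perp$. This shows that
\[
E_{2q}(T)\le\max\{\|G-Tc_*\Pi\|_T,\ Tc_*\}.
\]
Since $\rho_{q+1}\ge1$, taking $N$ large in \eqref{eq:feed} finishes the proof. \hfill$\square$

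\section{Calculation of the finite horizon bounds}
\label{app:finite}

We prove Theorem \ref{thm:finite}. The standard system is an orthogonal sum of single modes $G_{(\omega)}$, so we estimate one mode at a time.

\medskip
\noindent$\bullet$ {\bf The upper bound}

Write $G_{(\omega)}=X+Y$, where $X$ has kernel $\mathbf r_\omega e^{i\omega t}$ and $Y$ has the conjugate kernel. With $\rho=\rho(\omega)$, both have norm $2\rho T/\pi$. The integral of $e^{2i\omega t}$ over any interval has modulus at most $1/\omega$. So the kernels of $X^\dagger Y$ and $XY^\dagger$ are bounded by $\rho^2/\omega$, and
\begin{align*}
\|X+Y\|^2&\le\|X^\dagger X+Y^\dagger Y\|+2\|X^\dagger Y\|\\
&\le\|X\|^2+\|XY^\dagger\|+2\|X^\dagger Y\|\le\rho^2\Big(\frac{4T^2}{\pi^2}+\frac{3T}\omega\Big).
\end{align*}
Thus $\|G_{(\omega)}\|_T\le\rho(\omega)(2T/\pi+3/\omega)$. This bound decreases on $(0,1]$, which gives the upper bound.

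\medskip
\noindent$\bullet$ {\bf The lower bound}

Let $\tau=T/2$. Restrict the inputs to $[0,\tau]$ and the outputs to $[\tau,T]$. The restriction of a model has rank at most $2q$. As in \cite{Glo,SR}, the error is therefore at least the $(2q+1)$st singular value of the restriction of $G$.

For one mode, the nonzero squared singular values are the eigenvalues of $\mathbf W_c\mathbf W_o$, where $\mathbf W_c=\int_0^\tau e^{\mathbf At}e^{\mathbf A^\dagger t}dt$ and $\mathbf W_o=\int_0^\tau e^{\mathbf A^\dagger t}e^{\mathbf At}dt$. Let $I_1,I_2,I_3$ be the integrals over $[0,\tau]$ of $\cos^2\omega t$, $\sin^2\omega t$ and $\sin\omega t\cos\omega t$. With $\beta=\omega^{-1}-\omega\ge0$,
\[
\mathbf W_c=\begin{bmatrix}I_1+\omega^{-2}I_2&\beta I_3\\ \beta I_3&I_1+\omega^2I_2\end{bmatrix},\quad
\mathbf W_o=\mathbf J\mathbf W_c\mathbf J,\quad \mathbf J=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
The two singular values are the moduli of the eigenvalues of $\mathbf W_c\mathbf J$. As $I_3\ge0$, the smaller is
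\[
\sigma(\omega)=\sqrt{\tau^2+\beta^2I_1I_2}-\beta I_3.
\]
Use $\tau^2\ge4I_1I_2$ and $4+\beta^2=4\rho^2$, and evaluate the integrals. With $x=\omega\tau$ this gives
\[
\sigma(\omega)\ge2\rho\big(\sqrt{I_1I_2}-I_3\big)=\frac{\rho}{\omega}\psi(x),\qquad
\psi(x)=\frac{x^2-\sin^2x}{\sqrt{x^2-\sin^2x\cos^2x}+\sin^2x}.
\]
The denominator is at most $x+|\sin x|$, so $\psi(x)\ge x-1$. For $x\le2$, the Taylor inequalities for the cosine show that the numerator is at least $x^4/3-2x^6/45\ge7x^4/45$. They also show that the denominator is at most $(1+2/\sqrt3)x^2$. Hence $\psi(x)\ge x^2/16$ for $x\le2$.

Put $\omega_*=\omega_{q+1}$, and note that $\rho_{q+1}\le1/\omega_*$. We may assume $\tau>8/\omega_*$. Every $\omega\le\omega_*$ falls under one of three cases.
\begin{itemize}
\item If $\omega\ge\omega_*/8$, then $\sigma(\omega)\ge\rho(\omega)(\tau-1/\omega)\ge\rho_{q+1}(\tau-8/\omega_*)$.
\item If $2/\tau\le\omega<\omega_*/8$, then $\sigma(\omega)\ge\tau/(4\omega)\ge\rho_{q+1}\tau$.
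\item If $\omega<2/\tau$, then $\sigma(\omega)\ge\tau^2/32\ge\omega_*^{-1}(\tau-8/\omega_*)$.
\end{itemize}
The first $q+1$ modes thus supply $2q+2$ singular values that are at least $\rho_{q+1}(\tau-8/\omega_*)$. \hfill$\square$

\section{Construction of the planar blocks}
\label{app:planar}

We prove Theorem \ref{thm:planar}. The product $\omega_{q+1}\Lambda(P)$ does not change when all springs are rescaled, so we take $\omega_{q+1}=1$.

The proof has three steps. We first find good centers for any single metric on the network. We then find one set of roots, and a flow to them, that serve all slow displacements at once. Finally we uncross the flow to obtain the blocks.

\subsection{Centers for one metric}

We use the decomposition theorem of Klein, Plotkin and Rao \cite{KPR}, in the form given in \cite[Theorem 2.5]{LOT}. There is an absolute $\epsilon_0>0$ with the following property. For any planar graph with positive edge lengths and any $\Delta>0$, there is a random partition of the vertices into cells of diameter at most $\Delta$ in the path metric, such that each ball of radius $\epsilon_0\Delta$ lies in a single cell with probability at least $1/2$. The use of such cells to build test functions follows \cite{LOT}. Put $K=1536\epsilon_0^{-2}$.

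\begin{lemma}
\label{lem:centers}
For any lengths $\ell_e>0$ there is a set $S^*$ of at most $2q$ vertices, containing $o$, such that
\[
\sum_v\dist(v,S^*)^2\le K\sum_ek_e\ell_e^2.
\]
\end{lemma}

\begin{proof}
Give site $v$ the measure $\mu(v)=\sum_{j\le q}\phi_j(v)^2$, so that the sites have total measure $q$. Put $\mu(o)=1$. If $f$ is supported in a set of measure at most $1/2$, the Cauchy--Schwarz inequality gives $\sum_{j\le q}\langle f,\phi_j\rangle^2\le|f|^2/2$. Hence
\begin{equation}
\label{eq:small}
|f|^2\le2\En(f).
\end{equation}

Let $r(v)$ be the least radius of a closed ball about $v$ with measure greater than $1/2$. The function $r$ is $1$-Lipschitz, and $r(o)=0$. Run through the vertices in order of increasing $r$, starting with $o$. Select a vertex if its ball is disjoint from the balls of those already selected. The selected set $S^*$ contains fewer than $2q$ sites, and $\dist(v,S^*)\le2r(v)$ for every $v$.

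For $R\in2^{\mathbb Z}$ let $\mathcal V_R=\{v:R\le r(v)<2R\}$. Choose a partition with $\Delta=R/2$ in which at least half the vertices of $\mathcal V_R$ are at distance at least $\epsilon_0R/2$ from the complement of their cell. A cell $U$ that meets $\mathcal V_R$ has $\mu(U)\le1/2$, and $R/2\le r\le5R/2$ on $U$. Apply \eqref{eq:small} to $\dist(\cdot,U^c)$ for each such cell and add:
\[
\frac{\epsilon_0^2}8R^2|\mathcal V_R|\le2\sum_{x:\ R/2\le r(x)\le5R/2}\ \sum_{e\ni x}k_e\ell_e^2.
\]
Each $x$ occurs for at most three values of $R$. So $\sum_RR^2|\mathcal V_R|\le96\epsilon_0^{-2}\sum_ek_e\ell_e^2$. Finally, $\sum_v\dist(v,S^*)^2\le16\sum_RR^2|\mathcal V_R|$.
\end{proof}

\subsection{One flow for all slow displacements}

The next proof combines a spectral barrier, in the spirit of \cite{BSS}, with the opening and closing moves of local search for facility location \cite{Arya}.

\begin{lemma}
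\label{lem:flow}
There are a set $S\ni o$ of at most $82q$ vertices, lengths $\ell_e>0$, and for each site $v$ a random shortest path $\gamma_v$ from $v$ to $S$, with the following property. Put $d(v)=\dist(v,S)$ and $\varphi_e=\sum_vd(v)\Pr(e\in\gamma_v)$. Then every nonzero $f\in\operatorname{span}(\phi_1,\dots,\phi_q)$ satisfies
\begin{equation}
\label{eq:flow}
\sum_e\frac{\varphi_e}{\ell_e}(\nabla_ef)^2<8K\,\En(f).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Metrics from matrices.} Take the span of $\phi_1,\dots,\phi_q$ and of one function with distinct nonzero values at the sites. Its dimension $n$ is at most $q+1\le2q$. An $\En$-orthonormal basis of this space gives a map $F$ from the vertices to $\mathbb R^n$. The vectors $a_e=\nabla_eF$ are nonzero, and $\sum_ek_ea_ea_e^\dagger=\I$.

Each real symmetric $Y\succ0$ defines lengths $\ell_e^Y=(a_e^\dagger Ya_e)^{1/2}$, with $\sum_ek_e(\ell^Y_e)^2=\Tr Y$. For a path $\gamma$, let $L_\gamma(Y)$ be its squared length. The gradient of $L_\gamma$ is
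\[
Z_\gamma(Y)=\Big(\sum_{e\in\gamma}\ell^Y_e\Big)\sum_{e\in\gamma}\frac{a_ea_e^\dagger}{\ell^Y_e}\succeq0.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:tangent}
L_\gamma(Y')\le\Tr\big(Y'Z_\gamma(Y)\big)\quad\text{for all }Y'\succ0,
\end{equation}
with equality at $Y'=Y$. In particular $L_\gamma$ is concave.

\emph{An extremal configuration.} A configuration consists of a set $S\ni o$ of \emph{roots} and a matrix $Z_v\succeq0$ for each site, such that
\[
\Tr(Y'Z_v)\ge\dist_{Y'}(v,S)^2\quad\text{for all }Y'\succ0,\qquad X:=\sum_vZ_v\preceq8K\I.
\]
By \eqref{eq:tangent}, the first condition holds for any convex combination of matrices $Z_\gamma(Y)$ over paths from $v$ to $S$. Choose a configuration that maximizes
\[
(3/4)^{|S|}\det(8K\I-X).
\]
The maximum exists by compactness. It is positive, because we may make every vertex a root and take all $Z_v=0$.

Put $Y=(8K\I-X)^{-1}$. From now on all lengths, distances and matrices $Z_\gamma$ refer to this $Y$.

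Suppose that $X$ is changed to $X-X_-+X_+$, where $X_\pm\succeq0$, and put $\alpha_\pm=\Tr(YX_\pm)$. If $\alpha_+<1$, then the new matrix is still $\prec8K\I$, and the determinant is multiplied by at least
\begin{equation}
\label{eq:det}
(1+\alpha_-)(1-\alpha_+).
\end{equation}
To see this, first remove $X_-$, using $\det(\I+M)\ge1+\Tr M$ for $M\succeq0$. This only decreases $Y$. Then add $X_+$, using $\det(\I-M)\ge1-\Tr M$ for $M\succeq0$ with $\Tr M<1$.

Let $\gamma$ be a shortest path from $v$ to $S$. If $\Tr(YZ_v)>d(v)^2$, then by \eqref{eq:det} a small move of $Z_v$ toward $Z_\gamma$ would increase the determinant. Hence $\Tr(YZ_v)=d(v)^2$.

So $Z_v$ is a supergradient at $Y$ of $\min_\gamma L_\gamma$, the minimum being over simple paths from $v$ to $S$. For a minimum of finitely many differentiable concave functions, every supergradient is a convex combination of the gradients of the functions attaining the minimum. Therefore $Z_v=\mathbb E\,Z_{\gamma_v}$ for a random shortest path $\gamma_v$, and
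\[
X=\sum_e\frac{\varphi_e}{\ell_e}a_ea_e^\dagger.
\]
For $f=\xi^\dagger F$ we have $\En(f)=|\xi|^2$. So $X\prec8K\I$ gives \eqref{eq:flow}. It remains to count the roots.

\emph{Adding a root.} Take $S^*$ from Lemma \ref{lem:centers} for the present lengths, and put $d^*(v)=\dist(v,S^*)$. For $s\in S^*$ let
\[
U_s=\{v:d(v)\ge2\dist(v,s)\},\qquad \alpha=\sum_{v\in U_s}d(v)^2.
\]
Suppose that $\alpha\ge1$. Add $s$ to $S$. For each site $v\in U_s$, replace $Z_v$ by $(1-\alpha^{-1})Z_v+\alpha^{-1}Z_\gamma$, with $\gamma$ a shortest path from $v$ to $s$. Then $\alpha_-=1$ and $\alpha_+\le1/4$. The objective is multiplied by at least $\frac34\cdot2\cdot\frac34>1$, which is impossible. Thus $\alpha<1$.

Outside the sets $U_s$ we have $d<2d^*$. Consequently
\[
8K\Tr Y-n=\Tr(YX)=\sum_vd(v)^2\le4\sum_vd^*(v)^2+2q\le4K\Tr Y+2q.
\]
This gives $K\Tr Y\le q$, and then
\begin{equation}
\label{eq:costs}
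\sum_vd^*(v)^2\le q,\qquad\sum_vd(v)^2\le6q.
\end{equation}

\emph{Removing a root.} For each point of $S^*$, mark one nearest point of $S$. At most $2q$ roots are marked, and $o$ is one of them. By the triangle inequality, every $v$ is within $2d^*(v)+d(v)$ of a marked root.

Let $s$ be an unmarked root, and remove it. Whenever $\gamma_v$ ends at $s$, replace it by a shortest path from $v$ to the marked roots. This change has
\[
\alpha_+\le\sum_v\Pr(\gamma_v\text{ ends at }s)\,\big(2d^*(v)+d(v)\big)^2.
\]
If $\alpha_+<1/4$, the objective would be multiplied by at least $\frac43(1-\alpha_+)>1$. Hence $\alpha_+\ge1/4$ for every unmarked $s$. Summing over $s$ and using \eqref{eq:costs}, the number of unmarked roots is at most $4(2+\sqrt6)^2q<80q$.
\end{proof}

\subsection{Uncrossing the flow}

Every edge with $\varphi_e>0$ is traversed in the direction of decreasing $d$, and $d$ drops by $\ell_e$ along it. At each vertex $v\notin S$, the outflow exceeds the inflow by $d(v)$. Inequality \eqref{eq:flow} depends only on the edge flows, so we are free to split $\varphi$ into paths in a new way.

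\medskip
\noindent$\bullet$ {\bf Disjoint strands}

Draw the network in the plane, with a disc for each vertex and a ribbon for each edge. Fill the ribbon of $e$ with parallel directed curves of total measure $\varphi_e$. On the boundary of the disc of $v\notin S$, the ribbons with positive flow occupy incoming and outgoing arcs. Add one more incoming arc, of measure $d(v)$, as the source at $v$. The incoming and outgoing measures are now equal.

Among the unmatched arcs, choose an incoming and an outgoing one that are neighbors in cyclic order. Starting from their facing ends, join equal measures by nested chords until one of the two arcs is used up. Repeat this, finitely many times, until all arcs are matched. After each step, every chord has both ends in one gap between consecutive unmatched arcs. Hence no two chords cross.

The chords and the curves in the ribbons join up into \emph{strands}. Discard the finitely many that meet an endpoint of an arc or of a matched portion. The others are pairwise disjoint. As $d$ decreases along them, each runs from a source to $S$. The strands from the source at $v$ have total measure $d(v)$, and each follows a path of length $d(v)$.

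\medskip
\noindent$\bullet$ {\bf Reducing the overlap to three}

Examine the vertices outside $S$ in order of increasing $d$. The \emph{targets} of $x$ are the roots that are met first, after leaving $x$, by the strands that start at or pass through $x$. If $x$ has four or more targets, make it a root. Later decisions concern vertices with $d\ge d(x)$, and so do not change the targets of $x$.

Let $m$ be the number of new roots. For each of them, choose segments of strands that lead to four distinct targets. These segments are disjoint, and they meet the discs of roots only at their ends. Contracting those discs gives a planar graph with $|S|+m$ vertices and $4m$ edges. It is simple, since each edge is chosen by its endpoint with the larger $d$. Euler's formula gives $4m\le3(|S|+m)$. There are thus at most $4|S|\le328q$ roots in all.

\medskip
\noindent$\bullet$ {\bf The weights}

For a root $b$, let $B_b$ consist of $b$ and all nonroots that have $b$ as a target. Following a strand down to $b$ shows that $B_b$ is connected. No site lies in more than three of these sets.

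Let $w_b$ equal $1$ at $b$ and $0$ at the other roots. For a nonroot $v$, let $w_b(v)$ be the fraction of the strands from the source at $v$ whose first root is $b$. Then $w_b$ vanishes outside $B_b$, and $\sum_bw_b=1$.

For a strand from $v$ whose first root is $b$, the Cauchy--Schwarz inequality gives
\[
(f(v)-f(b))^2\le d(v)\sum_{e\text{ on the strand}}\frac{(\nabla_ef)^2}{\ell_e}.
\]
Divide by $d(v)$, integrate over the strands from $v$, and sum over the nonroots $v$. By \eqref{eq:flow}, every nonzero $f\in\operatorname{span}(\phi_1,\dots,\phi_q)$ satisfies
\begin{equation}
\label{eq:poincare}
\sum_v\sum_bw_b(v)(f(v)-f(b))^2<8K\,\En(f).
\end{equation}
The inequality is strict and the space is finite dimensional. So it survives if we mix the weights at each nonroot with a small multiple of the uniform distribution on its targets. After this, $w_b$ has support exactly $B_b$.

The $w_b$ with $b\ne o$ form a local coarse graining with at most $328q$ blocks and overlap at most three. Since $f(o)=0$, the function $\sum_bf(b)w_b$ lies in their span. By convexity and \eqref{eq:poincare},
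\[
|(\I-P)f|^2\le8K\,\En(f)\qquad\text{on }\operatorname{span}(\phi_1,\dots,\phi_q).
\]
On the span of the remaining modes, $|(\I-P)f|^2\le|f|^2\le\En(f)$. The two spans are $\En$-orthogonal, so $\Lambda(P)\le\sqrt{8K+1}=:C_0$. \hfill$\square$

\end{document}
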